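# Minimax-optimal passive learning of networked dynamical systems driven by inputs of unknown spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a networked linear dynamical system on $p$ nodes, each with at most $s$ parents, excited by unobserved, mutually independent, stationary Gaussian inputs. The spectra of the inputs and states are bounded above and below, but need not be known or even continuous. We give an estimator, built from polynomially many convex programs, that finds every directed edge of weight at least $\beta$ and no false edge. It succeeds with probability $1-\epsilon$ from
$$T=O\big(\beta^{-2}\log(p/\epsilon)+s\beta^{-1}\log p\big)$$
observations. These may form one trajectory, or independent windows of length $O(\log 2s)$. We prove a matching lower bound for $s\le p^{1/3}$. Compared with the theorem of Doddi, Deka, Talukdar and Salapaka, the leading term loses the two-hop degree, and the assumptions of exponential correlation decay and of a phase margin are removed.

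## 1 INTRODUCTION

In a networked linear dynamical system (LDS), each node updates its state linearly from its parents' states and an external input. Passive topology learning asks for the graph when only the states are recorded. We determine how long the record must be when the inputs are correlated in time in an unknown way.

**Prior Work:** For white inputs, the problem is a sparse vector autoregression, for which $\ell_1$-regularized regression is well understood (Loh and Wainwright, 2012; Basu and Michailidis, 2015). Lasso theory also allows serially dependent errors, provided they are uncorrelated with the regressors (Adamek et al., 2023). A colored input is correlated with the current state, so in our setting ordinary regression is inconsistent.

**Temporally correlated inputs:** Materassi and Salapaka (2012) and Talukdar et al. (2020) identify the graph from exact Wiener filters. The closest finite-sample result is Theorem 2.3 of Doddi et al. (2022). It recovers an undirected graph from $n$ windows of length $N$ when, up to spectral condition numbers,
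$$n\gtrsim \frac{d\log(p/\epsilon)}{m_W^2},\qquad N\gtrsim\frac{C\delta^{-1}}{(1-\delta^{-1})^2}.\tag{1}$$
Here $d$ is the two-hop degree, which can be of order $s^2$. The lag-$\tau$ autocovariance must have norm at most $C\delta^{-|\tau|}$. The margin $m_W$ is the least modulus, over edges, of the imaginary part of a non-causal Wiener filter. For a single trajectory, $n$ gains a factor of order $1+C/(\delta-1)$, and $\epsilon\ge 8/p$ is required.

Later work treats FFT-based Wiener filters (Veedu et al., 2023), acyclic graphs with equal input spectra (Veedu et al., 2024), conservation laws with a known input spectrum (Rayas et al., 2024), and the inverse spectral density (Deb et al., 2024). To our knowledge, the optimal observation length has remained open for networks with feedback and unknown, unequal input spectra. We determine it up to factors that depend only on the spectral bounds.

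Section 2 gives the estimator and Theorems 2.1–2.3. Section 3 reduces the analysis to two conditions on sample autocovariances. Section 4 proves the theorems, Section 5 and the Appendix prove the lemmas, and Section 6 lists what remains open.

## 2 MAIN RESULTS

Let $p\ge2$, $1\le s\le p$, $\kappa\ge1$ and $0<\epsilon\le 1/4$. The state is the stationary solution of
$$x(t+1)=h\,x(t)+e(t),$$
where $h\in\mathbb R^{p\times p}$ has spectral radius below one. The inputs $e_1,\dots,e_p$ are independent, centered, stationary Gaussian processes.

Put $z=e^{-\iota f}$, and write $\int$ for the average over $f\in[-\pi,\pi]$. Spectral densities are normalized so that $R(\tau)=\mathbb E\,x(\tau)x(0)^\top=\int z^{-\tau}\Phi_x$. Thus $\Phi_e$ is diagonal and
$$\Phi_x=M\Phi_eM^*,\qquad M(z)=(I-zh)^{-1}.$$
The class $\mathcal H(p,s,\kappa)$ consists of the systems with at most $s$ non-zero off-diagonal entries in each row of $h$, and with
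$$\kappa^{-1}I\preceq\Phi_x(f),\ \Phi_e(f)\preceq\kappa I\quad\text{for almost every }f.\tag{2}$$
The autocovariances need not be summable. Throughout, $K$ denotes a constant that depends only on $\kappa$ and may change between occurrences.

**Topology Learning:** Let $E=\{(i,j):i\ne j,\ h_{ij}\neq0\}$, and let $E_\beta$ be the subset on which $|h_{ij}|\ge\beta$. We seek $\hat E$ such that
$$E_\beta\subseteq\hat E\subseteq E.\tag{3}$$
This is exact recovery when all edges have weight at least $\beta$.

We observe $n$ independent stationary trajectories of length $N$, and set $T=nN$. This is the *restart & record* setting. The *consecutive* setting is the case $n=1$, so one proof covers both.

### 2.1 Reweighted Wiener Filter Estimator

Coefficient vectors are rows. Let $u_i$ be the $i$-th unit row and $h_i$ the $i$-th row of $h$. For a row $a$ attached to node $i$, let $a^\circ$ be $a$ with its $i$-th entry set to zero. Put $b_i=h_i^\circ$.

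All series in $z$ have real coefficients, written $c[l]$, and $\|c\|_2^2=\sum_l\|c[l]\|_2^2$. For a row-valued series $c$ with entries $c_j$, including a constant row, put
$$\|c\|_1=\sum_j\|c_j\|_2,\qquad \|c\|_\star=\max\{\|c\|_2,\ \|c\|_1/\sqrt s\}.$$
Let $\hat R(\tau)$ be the average of $x(t+\tau)x(t)^\top$ over the $n(N-|\tau|)$ available pairs, and let $\hat\Phi=\sum_{|\tau|<N}\hat R(\tau)z^\tau$.

**Parameters.** The proofs fix constants depending only on $\kappa$, in this order: $K_1\ge1$; then an integer $J\ge2$ and $K_2\ge2$; then $\vartheta\in(0,1/2]$; and last $K_0\ge1$. Set $\rho=(1+\frac1{2\kappa^2})^{-1}$, $\omega=(100K_1\kappa)^{-1}$, and
$$\lambda=K_0\sqrt{\frac{\log(p/\epsilon)}T},\qquad \nu=K_0\sqrt{\frac{s\log p+\log(1/\epsilon)}T},\qquad r_*=\max\Big\{\frac\nu\vartheta,\frac\vartheta{\sqrt s}\Big\}.$$
Note that $\lambda\le\nu\le\sqrt s\lambda$.

Let $k$ be the least integer with $k\ge4J^2$ and $\rho^{k/2}\le\vartheta r_*$. Let $\mathcal W$ be the set of cosine polynomials $w$ of degree at most $Q$ with $(2K_1)^{-1}\le w\le2K_1$, where $Q\le Kk$ is fixed in Lemma 5.2.

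The estimator maintains a radius $r$ and a row $a^i$ for each node. The residual filter of node $i$ is $c^i=u_i-za^i$, and its empirical spectrum is $\hat\psi_i=c^i\hat\Phi(c^i)^*$.

**Rounding.** Given estimates $\tilde b$ of $b_i$ and $\tilde y$ of $h_{ii}b_i$, form a row $a$ as follows. Its part $a^\circ$ keeps the $s$ entries of $\tilde b$ of largest modulus. Its entry $a_i$ is the number of least modulus with $\|a_i\tilde b-\tilde y\|_2\le r/6$, or zero if there is none.

**Step A (reweighted regression).** At each node $i$:

1. Choose $w\in\mathcal W$ minimizing $\sum_{l=1}^k(\int z^lw\hat\psi_i)^2$.
2. For each $q=J,3J,\dots,(2J-1)J$, minimize $S_q(c)+\omega\|c\|_1/\sqrt s$ over $c=u_i+\sum_{l=1}^qc[l]z^l$, where
$$S_q(c)=\sup\Big\{\int wc\hat\Phi v^*:\ v=\sum_{l=1}^qv[l]z^l,\ \|v\|_\star\le1\Big\}.$$
3. Let $\bar c$ be the average of the $J$ minimizers. Replace $a^i$ by the rounding of
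$$\tilde b=-\bar c[1]^\circ,\qquad\tilde y=\bar c[1]_i\,\bar c[1]^\circ-\bar c[2]^\circ.\tag{4}$$

**Correction.** Let $i\neq j$ and $l_0\in\{1,2\}$. Among trigonometric polynomials $W$ of degree at most $Q+k$ with $\|W\|_2\le4K_1^3$, choose one that minimizes the largest absolute error in the equations
$$\int Wz^l\hat\psi_j=\mathbf 1\{l=l_0\},\qquad\int Wz^{-l}\hat\psi_i=0\qquad(1\le l\le k).\tag{5}$$
Put $\hat F_{ij}[l_0]=\int Wc^i\hat\Phi(c^j)^*$ and $\tilde h_{ij}=a^i_j+\hat F_{ij}[1]$.

**Step B (refinement).** Put $\xi=r/(K_2\sqrt s)$.

1. Compute all the $\tilde h_{ij}$, and replace each off-diagonal $a^i_j$ by $\tilde h_{ij}\mathbf 1\{|\tilde h_{ij}|>\xi\}$.
2. Compute all the $\hat F_{ij}[2]$ from the new rows.
3. Replace $a^i$ by the rounding of $\tilde b=(a^i)^\circ$ and $\tilde y$, where $\tilde y_i=0$ and $\tilde y_j=(a^i_ia^i_j+\hat F_{ij}[2])\mathbf 1\{a^i_j\ne0\}$ for $j\neq i$.

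**Schedule.** Start from $a^i=0$ and $r=\kappa^2$. While $r\ge r_*$, apply Step A and halve $r$. Then, while $\sqrt s\lambda/\vartheta\le r\le\vartheta/\sqrt s$, apply Step B and halve $r$. Finally, compute the correction once more and output $\hat h_{ij}=\tilde h_{ij}$.

There are $O(\log(\kappa T))$ rounds, and each optimization is a semidefinite or second-order cone program of polynomial size.

Step A combines the alternation of Cochrane and Orcutt (1949), the added lags of Durbin (1960), the frequency weighting of Hannan (1963), and a variant of the Dantzig selector (Candès and Tao, 2007). The correction cross-correlates residuals, as in Haugh (1976), and follows the debiasing idea of Zhang and Zhang (2014) and Javanmard and Montanari (2014). The key point here is that a weight of degree $O(k)$ can cancel $k$ autocovariances exactly, however rough the spectrum is. The input spectra therefore never have to be estimated.

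### 2.2 Main Results

**Theorem 2.1 (entrywise error).** *Suppose $N\ge K\log(2s)$ and $T\ge K(s\log p+\log(1/\epsilon))$. For every system in $\mathcal H(p,s,\kappa)$, with probability at least $1-\epsilon$,*
$$\max_{i\ne j}|\hat h_{ij}-h_{ij}|\le K\left(\sqrt{\frac{\log(p/\epsilon)}T}+\frac{s\log p}T\right).$$

The bound has no term that persists as $n\to\infty$ with $N$ fixed. In the consecutive setting, the condition on $N$ follows from the one on $T$.

**Theorem 2.2 (structure learning).** *Let $0<\beta\le1$ and $\hat E=\{(i,j):i\ne j,\ |\hat h_{ij}|\ge\beta/2\}$. Suppose $N\ge K\log(2s)$ and*
$$T\ge K\left(\frac{\log(p/\epsilon)}{\beta^2}+\frac{s\log p}\beta\right).\tag{6}$$
*Then (3) holds with probability at least $1-\epsilon$ for every system in $\mathcal H(p,s,\kappa)$.*

**Theorem 2.3 (lower bound).** *Let $\kappa\ge3$ and $0<\beta\le1/100$, and let $n,N$ be arbitrary. Suppose an estimator achieves (3) with probability at least $1-\epsilon$ throughout $\mathcal H(p,s,\kappa)$.*

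*(a) Then $T\ge\log(p/\epsilon)/(12\beta^2)$. This holds even if success is required only when $h$ is symmetric and $E=E_\beta$.*

*(b) If $s\le p^{1/3}$, then also $T\ge s\log p/(3840\beta)$.*

So (6) is optimal jointly in $p,s,\beta$ and $\epsilon$ when $s\le p^{1/3}$. Suppose next that all edges have weight at least $\beta$ and the absolute row sums of $h$ are bounded, as in diffusion networks. Then we may take $s=O(1/\beta)$, and exact recovery takes $\Theta(\beta^{-2}\log(p/\epsilon))$ observations, whatever the degree.

**Comparison with (1).** The Wiener filter of Doddi et al. has entries $-(\Phi_x^{-1})_{ij}/(\Phi_x^{-1})_{ii}$. Expanding $\Phi_x^{-1}=(I-zh)^*\Phi_e^{-1}(I-zh)$ gives
$$\Im(\Phi_x^{-1})_{ij}=\sin f\,\big(h_{ij}/\Phi_{e,ii}-h_{ji}/\Phi_{e,jj}\big).$$
Hence $m_W\le2\kappa^2\max\{|h_{ij}|,|h_{ji}|\}$ on every edge. Take $\beta=m_W/(2\kappa^2)$ in Theorem 2.2 and forget directions. This recovers their graph from
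$$T\asymp m_W^{-2}\log(p/\epsilon)+s\,m_W^{-1}\log p$$
observations, in place of $Nd\,m_W^{-2}\log(p/\epsilon)$. Moreover, $m_W=0$ at every frequency when $h$ is symmetric and the inputs share a spectrum. Their theorem then gives nothing, while Theorem 2.2 still applies.

Two requirements are stronger than theirs. Assumption (2) covers the inputs and all frequencies, whereas their estimator works at one frequency. Also, in restart & record, our window grows like $\log s$, although it no longer involves $C$ or $\delta$.

## 3 CONTRACTION-BASED ANALYSIS OF THE REWEIGHTED WIENER FILTER

Put $D=Q+2k+1$ and $Z(g)=\int g(\hat\Phi-\Phi_x)$. We require two conditions, for every trigonometric polynomial $g$ of degree at most $D$.

*First condition (sparse directions):*
$$|vZ(g)v'^\top|\le\nu\|g\|_2\|v\|_\star\|v'\|_\star\quad\text{for all rows }v,v'.\tag{7}$$

*Second condition (fixed directions):*
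$$|vZ(g)v'^\top|\le\lambda\|g\|_2\|v\|_2\|v'\|_2\quad\text{for }v,v'\in\{u_i,b_i:i\le p\}.\tag{8}$$

Call a row $a$ **$r$-accurate** for node $i$ if
$$\|a^\circ-b_i\|_\star\le r,\qquad|a_i-h_{ii}|\,\|b_i\|_2\le r,\qquad|a_i|\le|h_{ii}|.$$
The factor $\|b_i\|_2$ is needed because, at a node without parents, $h_{ii}$ cannot be separated from the color of the input.

The next three lemmas assume (7) and (8). They are deterministic, so they apply to rows computed from the same data.

**Lemma 3.1 (Step A).** *If $r_*\le r\le\kappa^2$, Step A turns $r$-accurate rows into $r/2$-accurate rows.*

**Lemma 3.2 (correction).** *Suppose $\nu\le r\le\kappa^2$ and all rows are $r$-accurate. There are rows $v^i$ with $\|v^i\|_2\le K\|(a^i)^\circ-b_i\|_2$ such that, for all $i\neq j$,*
$$|\tilde h_{ij}-h_{ij}|+\big|\hat F_{ij}[2]-(h_{ii}-a^i_i)h_{ij}-v^i_j\big|\le K(\lambda+r^2+r\rho^k).$$
*Here $K$ does not depend on $J,K_2,\vartheta$ or $K_0$.*

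**Lemma 3.3 (Step B).** *If $\sqrt s\lambda/\vartheta\le r\le\vartheta/\sqrt s$, Step B turns $r$-accurate rows into $r/2$-accurate rows.*

**Proposition 1.** *If (7) and (8) hold and $\nu\le\vartheta$, then $\max_{i\ne j}|\hat h_{ij}-h_{ij}|\le K(\lambda+\nu^2)$.*

*Proof.* We show in Section 5 that $\|h\|\le\kappa$, so the zero rows are $\kappa^2$-accurate. By Lemmas 3.1 and 3.3, the rows remain $r$-accurate throughout the schedule.

Since $r_*\le1$, at least one step is taken. Every step starts from $r\ge\nu/\vartheta\geq2\nu$. The final radius therefore satisfies $\nu\le r<r_*$, and Lemma 3.2 applies. Recall also that $\rho^k\le r_*$.

If $r_*=\nu/\vartheta$, then $r(r+\rho^k)\le2\nu^2/\vartheta^2$. Otherwise $r_*=\vartheta/\sqrt s$, and the second loop can only have ended with $r<\sqrt s\lambda/\vartheta$. In that case $r(r+\rho^k)\le2\lambda$. ∎

**Lemma 3.4 (both sampling settings).** *For a large enough $K_0$, the following holds. If $\nu\le\vartheta$ and $N\ge K\log(2s)$, then (7) and (8) hold together with probability at least $1-\epsilon$.*

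## 4 PROOF OF MAIN THEOREMS

*Proof of Theorem 2.1.* The assumption on $T$ gives $\lambda\le\nu\le\vartheta$. Combine Lemma 3.4 with Proposition 1, and use $\nu^2\le K_0^2s\log p/T+\lambda$. ∎

*Proof of Theorem 2.2.* With a large enough constant in (6), Theorem 2.1 applies and its bound is below $\beta/2$. This gives (3). ∎

*Proof of Theorem 2.3.* Every system below has $\|h\|\le0.21$ and input spectra in $[1/2,3/2]$. It therefore satisfies (2) with $\kappa=3$.

(a) Under $P_0$, let $h=0$ and let the inputs be white with unit variance. Under $P_j$, for $2\le j\le p$, set $h_{1j}=h_{j1}=\beta$ and reduce the variances of $e_1$ and $e_j$ to $1-\beta^2$.

Under each of these laws, $x(t)\sim\mathcal N(0,I)$. Each transition contributes $-\log(1-\beta^2)$ to the divergence, so $\mathrm{KL}(P_j\|P_0)\le2T\beta^2$.

The events $A_j=\{\hat E=\{(1,j),(j,1)\}\}$ are disjoint, and each is an error under $P_0$. Thus some $j$ has $P_0(A_j)\le\epsilon/(p-1)$, while $P_j(A_j)\ge3/4$. By data processing, and since $(p-1)/\epsilon\ge4$,
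$$2T\beta^2\ge\tfrac34\log\tfrac{p-1}\epsilon-\log2\ge\tfrac14\log\tfrac{p-1}\epsilon\ge\tfrac16\log\tfrac p\epsilon .$$

(b) For $s\le2$ the claim follows from (a), so let $s\ge3$. We use a sparse mixture, as Ren et al. (2015) did to obtain a rate of the same form for static precision matrices. Here the mixture hides an edge behind weak common parents with colored inputs.

Put $m=\lfloor(s-1)/2\rfloor\ge s/4$ and $L=\lfloor(p-2)/(2m)\rfloor\ge p/(2s)$. From the nodes $3,\dots,p$, form $m$ groups of $L$ pairs, all disjoint. Give the two nodes of each pair the input spectra $1+\frac12\cos f$ and $1-\frac12\cos f$. Under $P_0$, let $h=0$ and let all other inputs be white with unit variance.

Let $S$ contain one uniformly chosen pair from each group. Put $\theta=\sqrt{2\beta/m}$, and define $P_S$ by three changes:

- Set $h_{12}=h_{21}=\beta$.
- Let the two nodes of each pair in $S$ act on $(x_1,x_2)$ with weights $\theta(1,-1)$ and $\theta(1,1)$, respectively.
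- Give $e_1$ and $e_2$ the variance $1+\beta^2-4\beta$.

Every node has at most $2m+1\le s$ parents. Let $\Pi$ be the $2\times2$ swap matrix. The forcing of $(x_1,x_2)$ by the pairs in $S$ and by $(e_1,e_2)$ has spectrum
$$m\theta^2(2I-\cos f\,\Pi)+(1+\beta^2-4\beta)I=(I-z\beta\Pi)(I-z\beta\Pi)^*.$$
So $(x_1,x_2)$ is standard white noise under $P_S$, exactly as under $P_0$.

Whiten the record of each pair, so that $P_0=\mathcal N(0,I)$. Under $P_S$, the record of $(x_1,x_2)$ has the same $2T\times2T$ cross-covariance $B$ with each pair in $S$, and is independent of the remaining nodes. The matrix $BB^\top$ is dominated by the covariance of one pair's contribution to that record. Hence
$$\|B\|^2\le(1-\beta)^{-2}\cdot2\theta^2\cdot\tfrac32\le8\beta/m.$$

Write $P_S=\mathcal N(0,I+A_S)$, where $\|A_S\|^2\le8\beta$. A Gaussian integral gives
$$\mathbb E_0\frac{dP_S}{dP_0}\frac{dP_{S'}}{dP_0}=\det(I-A_SA_{S'})^{-1/2}=\det\big(I-|S\cap S'|BB^\top\big)^{-1}\le e^{32T\beta|S\cap S'|/m}.$$
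For independent $S$ and $S'$, the overlap is binomial with parameters $m$ and $1/L$. Also $m/L\le p^{-1/3}$. The mixture $\bar P=\mathbb E_SP_S$ therefore satisfies
$$1+\chi^2(\bar P\|P_0)\le\exp\big(p^{-1/3}(e^{32T\beta/m}-1)\big).$$

Suppose $T<s\log p/(3840\beta)$. Then $e^{32T\beta/m}-1\le p^{1/30}-1\le p^{1/3}/10$. So $\chi^2\le e^{0.1}-1$, and the total variation distance is below $0.17$. But the event $(1,2)\in\hat E$ has probability at least $3/4$ under $\bar P$ and at most $1/4$ under $P_0$. This is a contradiction. ∎

## 5 PROOFS OF THE CONTRACTION LEMMAS

In this section, $K$ does not depend on $J,K_2,\vartheta$ or $K_0$.

By (2), the singular values of $I-zh$ lie in $[1/\kappa,\kappa]$ for $|z|=1$. Taking $z=\pm1$ gives $\|h\|\le\kappa$. The maximum principle gives $\|M(z)\|\le\kappa$ for $|z|\le1$. A Neumann series then gives
$$\|M(z)\|\le2\kappa\quad\text{on }\mathbb D=\{|z|\le1/\rho\}.$$
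We repeatedly use Cauchy's estimate: a function analytic and bounded by $B$ on $\mathbb D$ has $l$-th coefficient of norm at most $B\rho^l$.

**Lemma 5.1 (residuals).** *Let $a^i$ be $r$-accurate, with $\nu\le r\le\kappa^2$. Then*
$$c^i=\alpha_i(u_i-zh_i)+\Delta^i,$$
*where $\alpha_i$ and $\Delta^i$ are analytic on $\mathbb D$, and on that disc*
$$\alpha_i(0)=1,\qquad\Delta^i(0)=0,\qquad K^{-1}\le|\alpha_i|\le K,\qquad\|\Delta^i(z)\|\le Kr.$$
*Put $\varphi_i=|\alpha_i|^2\Phi_{e,ii}$ and $\gamma^i=Mu_i^\top/\alpha_i$. Then $\varphi_i$ is even and takes values in $[1/K_1,K_1]$ for a constant $K_1$, and*
$$\alpha_i(u_i-zh_i)\Phi_x=\varphi_i(\gamma^i)^*,\qquad\|\gamma^i[l]\|\le K\rho^l.\tag{9}$$
*Under (7), every $g$ of degree at most $D-1$ satisfies*
$$\Big|\int g(\hat\psi_i-\varphi_i)\Big|\le Kr\|g\|_2.\tag{10}$$

*Proof.* Put $\zeta=a^i-h_i$. If $\|b_i\|_2>1/(6\kappa)$, then $\|\zeta\|_2\le(1+6\kappa)r$. In this case take $\alpha_i=1$ and $\Delta^i=-z\zeta$.

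Otherwise, use the identity $(1-zh_{ii})M_{ii}=1+zb_iMu_i^\top$. On $\mathbb D$ its last term has modulus at most $1/2$, so $|1-zh_{ii}|\ge1/(4\kappa)$. Since $|a^i_i|\le|h_{ii}|$ and $\mathbb D$ is a disc, $1-za^i_i$ obeys the same bound. Take
$$\alpha_i=\frac{1-za^i_i}{1-zh_{ii}},\qquad\Delta^i=-z\zeta^\circ-\frac{z^2\zeta_ib_i}{1-zh_{ii}}.$$
The stated bounds hold in both cases, and (9) follows from $(u_i-zh_i)M=u_i$.

For (10), note that $|c^i\Phi_x(c^i)^*-\varphi_i|\le Kr$ almost everywhere. Since $\|a^i\|_\star\le K$, (7) bounds the sampling error by $K\nu\|g\|_2$. ∎

**Lemma 5.2 (exact partial whitening).** *There is $Q\le Kk$ such that, for every even measurable $\varphi$ with values in $[1/K_1,K_1]$, some $w\in\mathcal W$ satisfies $\int z^lw\varphi=0$ for $1\le|l|\le2k$.*

The proof is in the Appendix.

**Lemma 5.3 (rounding).** *If $\|\tilde b-b_i\|_2$ and $\|\tilde y-h_{ii}b_i\|_2$ are at most $\eta=r/(12\kappa)$, the rounded row $a$ is $r/2$-accurate.*

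*Proof.* As $a^\circ$ is a best $s$-sparse approximation of $\tilde b$, we have $\|a^\circ-b_i\|_2\le2\eta$. This difference is $2s$-sparse, so $\|a^\circ-b_i\|_\star\le3\eta\le r/2$.

The number $h_{ii}$ meets the constraint that defines $a_i$. Hence $|a_i|\le|h_{ii}|$ and $|a_i-h_{ii}|\,\|\tilde b\|_2\le r/3$. It follows that $|a_i-h_{ii}|\,\|b_i\|_2\le r/3+2\kappa\eta=r/2$. ∎

The proof of Lemma 3.1 has a simple outline. After reweighting, the partial autocorrelations of the input up to lag $k$ have total squared size $O(r^2)$. The bias of a regression of order $q$ comes mainly from those near lag $q$. Averaging over $J$ well-separated orders therefore gains a factor $\sqrt J$.

*Proof of Lemma 3.1.* Drop the node index from $\alpha,\Delta,\varphi,\gamma$ and $\hat\psi$. Since $r\ge r_*$, both $\nu$ and $\rho^{k/2}$ are at most $\vartheta r$.

*The weight.* For $w'\in\mathcal W$, apply (10) to $g=w'\sum_{l=1}^ky_lz^l$, with $y$ any unit vector. This shows that the vectors $(\int z^lw'\hat\psi)_{l=1}^k$ and $(\int z^lw'\varphi)_{l=1}^k$ are within $Kr$ of each other. Compare the chosen $w$ with the weight of Lemma 5.2. For $\mu=w\varphi$ we obtain
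$$K^{-1}\le\mu\le K,\qquad\sum_{l=1}^k\Big(\int z^l\mu\Big)^2\le Kr^2.\tag{11}$$

*Prediction filters.* Let $\pi_m$ minimize $\int|\pi|^2\mu$ over polynomials of degree at most $m$ with constant term one. Then $\int\pi_m\mu z^{-l}=0$ for $1\le l\le m$, and the differences $\pi_m-\pi_{m+1}$ are orthogonal in $L^2(\mu)$. By (11),
$$\int|1-\pi_k|^2\mu=\int(1-\pi_k)\mu\le Kr\|1-\pi_k\|_2,$$
so $\|1-\pi_k\|_2\le Kr$. For $m=0,2J,\dots,2J^2-2J$, put $\eta_m=\|\pi_m-\pi_{m+2J}\|_2$. Orthogonality gives
$$\sum_m\eta_m^2\le Kr^2,\qquad\|\pi_m-\pi_k\|_2\le Kr,\qquad\|\pi_m\|_2\le K.\tag{12}$$

*A sparse comparison filter.* Fix such an $m$, and let $q=m+J\le k/2$. Put $y_l=\int\pi_m\mu z^{-l}$. Subtract $\pi_{m+2J}$, $\pi_k$ or zero from $\pi_m$, and apply Bessel's inequality. The Euclidean norm of $(y_l)$ is then at most

- $K\eta_m$ over $1\le l\le m+2J$,
- $Kr$ over $1\le l\le k$,
- $K$ over all $l$.

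Let $c'=\pi_m\alpha(u_i-zh_i)$. By (9),
$$\int wc'\Phi_xz^{-l}=\sum_{t\ge0}y_{l+t}\,\gamma[t]^\top.$$
Split this sum into the ranges $t\le J$, $J<t\le k/2$ and $t>k/2$. For every $v=\sum_{l=1}^qv[l]z^l$ we get
$$\Big|\int wc'\Phi_xv^*\Big|\le K(\eta_m+r\rho^J+\rho^{k/2})\|v\|_2.\tag{13}$$

Let $c^\sharp$ be the truncation of $c'$ to degree $q$. It has constant term $u_i$, at most $s+1$ non-zero entries, and $\|c^\sharp\|_\star\le K$. Since $c'=\pi_mc^i-\pi_m\Delta$, only the coefficients $\Delta[t]$ with $t>J$ contribute beyond degree $q$. Hence $\|c'-c^\sharp\|_2\le Kr\rho^J$.

For row polynomials $c,v$ of degree at most $q$, apply (7) to each pair of coefficients:
$$\Big|\int wc(\hat\Phi-\Phi_x)v^*\Big|\le KJ^4\nu\|c\|_\star\|v\|_\star.\tag{14}$$
Together with (13), this gives
$$\sigma:=S_q(c^\sharp)\le K(\eta_m+r\rho^J+J^4\vartheta r).\tag{15}$$

*The penalized program.* We use the standard cone argument (Negahban et al., 2012). Let $\hat c$ be the minimizer and $v=\hat c-c^\sharp$. Sparsity of $c^\sharp$ gives
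$$\|c^\sharp\|_1-\|\hat c\|_1\le2\sqrt{s+1}\,\|v\|_2-\|v\|_1.$$
Since $S_q$ is a seminorm, optimality of $\hat c$ yields
$$S_q(v)+\omega\|v\|_1/\sqrt s\le2\sigma+3\omega\|v\|_2.$$
Suppose $\omega\|v\|_2>\sigma$. Then $\|v\|_\star\le5\|v\|_2$ and $S_q(v)\le5\omega\|v\|_2$. By (2) and (14),
$$\frac{\|v\|_2^2}{2K_1\kappa}\le\int wv\Phi_xv^*\le(25\omega+KJ^4\nu)\|v\|_2^2.$$
Here $25\omega=1/(4K_1\kappa)$ and $\nu\le\vartheta\kappa^2$, so this is impossible once $J^4\vartheta$ is small. Therefore $\|\hat c-c^\sharp\|_2\le\sigma/\omega$.

*Averaging.* Let $\bar c^\sharp$ be the average of the $J$ comparison filters. By (12), (15) and Cauchy–Schwarz,
$$\|\bar c-\bar c^\sharp\|_2\le K(J^{-1/2}+\rho^J+J^4\vartheta)\,r.$$
Through degree two, $\bar c^\sharp$ equals $(1+\theta_1z+\theta_2z^2)(u_i-zh_i)$ for some scalars $\theta_1,\theta_2$. Applied to $\bar c^\sharp$, the formulas (4) thus return $b_i$ and $-(\theta_1-h_{ii})b_i+\theta_1b_i=h_{ii}b_i$. These formulas are $K$-Lipschitz within distance one of $\bar c^\sharp$. Choose $J$ large and then $\vartheta$ small, and apply Lemma 5.3. ∎

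*Proof of Lemma 3.2.* We first solve (5) exactly with $\varphi$ in place of $\hat\psi$. Take $w$ from Lemma 5.2 for $\varphi_i$. The real symmetric matrix $(\int w\varphi_jz^{l-l'})_{l,l'=1}^k$ has eigenvalues at least $1/(2K_1^2)$. Let $P$ be column $l_0$ of its inverse, and put
$$W_0=w\sum_{l'=1}^kP_{l'}z^{-l'}.$$
Then $W_0$ has degree at most $Q+k$ and $\|W_0\|_2\le4K_1^3$. It satisfies the first family of equations by the choice of $P$, and the second because $2\le l+l'\le2k$.

Now apply (10) to $W_0$ and to the chosen $W$. It follows that $W$ satisfies (5), with $\varphi$ in place of $\hat\psi$, up to an error of $Kr$ in each equation.

Put $F_{ij}=\Delta^i\gamma^j$. Then $F_{ij}[0]=0$ and $|F_{ij}[l]|\le Kr\rho^l$. Since $\Phi_{e,ij}=0$, equation (9) gives
$$c^i\Phi_x(c^j)^*=F_{ij}\varphi_j+\overline{F_{ji}}\,\varphi_i+\Delta^i\Phi_x(\Delta^j)^*.$$
Integrate against $W$, expanding $F_{ij}$ and $F_{ji}$ in powers of $z$. For $l\le k$, use the approximate equations. For $l>k$, use $|\int Wz^{\pm l}\varphi|\le K$. This yields
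$$\Big|\int Wc^i\Phi_x(c^j)^*-F_{ij}[l_0]\Big|\le K(r^2+r\rho^k).$$

For the sampling error, put $\zeta=a^i-h_i$ and write
$$c^i=\big[(1-za^i_i)u_i-zb_i\big]-z\zeta^\circ,$$
and likewise for $c^j$. Condition (8) handles the product of the two brackets, and (7) handles the other terms. So replacing $\Phi_x$ by $\hat\Phi$ costs at most $K(\lambda+\nu r)\le K(\lambda+r^2)$.

It remains to compute $F_{ij}[l_0]$. Since $(u_i-zh_i)Mu_j^\top=0$, we have $F_{ij}=-z\zeta Mu_j^\top/\alpha_j$. Therefore
$$F_{ij}[1]=h_{ij}-a^i_j,\qquad F_{ij}[2]=(h_{ii}-a^i_i)h_{ij}+v^i_j,$$
where $v^i_j=\alpha_j[1]\zeta^\circ_j-(\zeta^\circ h)_j$. Finally, $\|v^i\|_2\le K\|\zeta^\circ\|_2$. ∎

*Proof of Lemma 3.3.* The hypothesis gives $\nu\le\sqrt s\lambda\le\vartheta r$, and hence $\rho^k\le r_*=\vartheta/\sqrt s$. The bound in Lemma 3.2 is then at most $K\vartheta r/\sqrt s$. This is at most $\xi$ once $\vartheta$ is small in terms of $K_2$.

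After thresholding, $(a^i)^\circ$ is therefore supported within the support of $b_i$, and each of its entries is within $2\xi$ of the truth. Thus
$$\|(a^i)^\circ-b_i\|_\star\le2\sqrt s\,\xi=2r/K_2.$$
The rows are still $r$-accurate, so Lemma 3.2 applies to them again.

For $j\ne i$ with $a^i_j\neq0$, the difference $\tilde y_j-h_{ii}h_{ij}$ is within $\xi$ of $a^i_i(a^i_j-h_{ij})+v^i_j$. There are at most $s$ such $j$. For the other $j\neq i$, the difference equals $h_{ii}(a^i_j-h_{ij})$. Hence $\|\tilde y-h_{ii}b_i\|_2\le Kr/K_2$. Choose $K_2$ large and apply Lemma 5.3. ∎

## 6 EXTENSIONS AND PATH FORWARD

We determined the minimax observation length for finding the strong edges of a networked LDS with colored inputs, without any mixing assumption. Several directions remain.

**Non-Gaussian inputs:** Proposition 1 uses only second-order structure. It therefore applies to any mutually uncorrelated, wide-sense stationary inputs for which (2), (7) and (8) hold.

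**Many weak edges:** The systems in Theorem 2.3(b) can contain edges weaker than $\beta$. If all edges are promised to have weight at least $\beta$ and $s\gg1/\beta$, we do not know whether the second term of (6) is needed.

**Shorter windows:** We do not know whether the optimal rate is attainable in restart & record with $N$ independent of $s$.

**Conditioning:** We have not optimized the dependence on $\kappa$, and the estimator takes $s$ and $\kappa$ as inputs.

## APPENDIX

*Proof of Lemma 5.2.* We use two classical facts (Zygmund, 2002).

- The Jackson kernel $\mathcal J_Q$ is a non-negative cosine polynomial of degree at most $Q$, with $\int\mathcal J_Q=1$ and $\int|f|\mathcal J_Q\le C_0/Q$ for an absolute constant $C_0$.
- Bernstein's inequality states that $\int|g'|\le\deg(g)\int|g|$ for every trigonometric polynomial $g$.

Take $Q=\lceil16C_0K_1^2k\rceil$. The set $\{(\int w\varphi\cos lf)_{l=0}^{2k}:w\in\mathcal W\}$ is compact and convex. It suffices to show that it contains $(1,0,\dots,0)$. If it does not, separation gives a cosine polynomial $g$ of degree at most $2k$ with
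$$\int w\varphi g<\int g\quad\text{for all }w\in\mathcal W.$$

Let $w_0=2K_1$ where $g>0$, and $w_0=1/(2K_1)$ elsewhere. Then $w=\mathcal J_Q*w_0$ lies in $\mathcal W$. The positive and negative parts of $g$ satisfy
$$\Big|\int(w-w_0)g_\pm\Big|=\Big|\int w_0(\mathcal J_Q*g_\pm-g_\pm)\Big|\le\frac{2K_1C_0}Q\int|g'|\le\frac1{4K_1}\int|g|.$$
Consequently
$$\int w\varphi g\ge\frac1{K_1}\int wg_+-K_1\int wg_-\ge2\int g_+-\frac12\int g_--\frac12\int|g|\ge\int g,$$
which is a contradiction. ∎

*Proof of Lemma 3.4.* The argument adapts the sparse concentration bounds of Loh and Wainwright (2012) and Basu and Michailidis (2015). In this proof $K$ does not depend on $K_0$.

Put $\nu_0=\nu/K_0\le1$. Since $r_*\ge\max\{\nu_0,\vartheta/\sqrt s\}$, the definition of $k$ gives
$$D\le K\log(2s),\qquad D\nu_0^2\le K\nu_0^2\log(2/\nu_0)\le K.\tag{16}$$
In particular, the assumption on $N$ ensures $N\ge2D$.

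Fix $g,v,v'$ of unit Euclidean norm. The stacked data $X$ are Gaussian, with covariance $\Sigma\preceq\kappa I$ by (2). We have $vZ(g)v'^\top=X^\top AX-\mathbb EX^\top AX$. Here $A$ is the Kronecker product of $I_n$, the $N\times N$ Toeplitz matrix with diagonals $g[-\tau]/(n(N-|\tau|))$, and $v^\top v'$. Thus
$$\|A\|_F^2\le2/T,\qquad\|A\|\le2\sqrt{2D+1}/T.$$

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, with probability at least $1-2e^{-t}$, the modulus of this centered quadratic form is at most an absolute constant times $\|\Sigma\|(\|A\|_F\sqrt t+\|A\|t)$. By (16), for $t\le KT\nu_0^2$ this gives
$$|vZ(g)v'^\top|\le K\sqrt{t/T}.\tag{17}$$

For (7), take $1/6$-nets for $g$, and for $v$ and $v'$ on each support of size $s$. The supremum of the trilinear form is at most twice its maximum over the nets. The number of triples is at most $13^{2D+1}(13p)^{2s}$. A union bound in (17), with $t=KT\nu_0^2$, bounds the form by $K\nu_0$ for all unit $g$ and all $s$-sparse unit $v,v'$. This fails with probability at most $\epsilon/2$.

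For a general row $v$, sort its entries by modulus and split them into blocks of size $s$. The Euclidean norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt s\le2\|v\|_\star$. This proves (7) once $K_0$ is large.

For (8), only $g$ needs a net, and there are at most $4p^2$ pairs $v,v'$. By (16), $D\le K\log p$. We may therefore take $t=K\log(p/\epsilon)$ in (17), again with failure probability at most $\epsilon/2$. This proves (8) once $K_0$ is large. ∎
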